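# A Short Analysis of Minimum Congestion Redundant Assignments via Round Robin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Messages are to be copied onto parallel channels that fail independently, so that all of them arrive with probability at least $1-\epsilon$ and the largest channel load is as small as possible. Fotakis and Spirakis gave a polynomial-time 4-approximation algorithm for channels of identical capacity, with arbitrary failure probabilities and arbitrary message sizes. We give a short, self-contained proof of this theorem, with the ratio improved to 3. The algorithm sorts the channels by reliability, deals them cyclically into as many groups as the constraint allows, and schedules the messages greedily on the groups. The only probabilistic argument is an induction that conditions on the first active channel of one message.

We also recover their other three approximation guarantees. These are ratio 2 for Maximum Fault-Tolerant Partition with identical capacities, ratio 8 (in place of $8+\delta$) for the same problem with related capacities, and their logarithmic ratio for congestion with related capacities and unit size messages.

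**Keywords:** Approximation algorithms, random faults, redundant assignments, round robin.

## 1 Introduction

A system built from unreliable parts usually protects its work by duplicating it, and pays for the protection in load. For example, a sender with several faulty channels may transmit each message on more than one of them. Every additional copy makes a loss less likely, and every additional copy uses capacity.

Fotakis and Spirakis [1] formalized this trade-off as Minimum Fault-Tolerant Congestion. There are $n$ channels, and channel $i$ fails with probability $f_i$, independently of the rest. Each message must be given a set of channels so that, with probability at least $1-\epsilon$, no message loses all its copies. The goal is to minimize the largest load. The main result of [1] (Theorem 5.2 there) is a polynomial-time 4-approximation algorithm for identical capacities.

Their algorithm splits the channels into disjoint groups and treats each group as one reliable channel. The difficulty is to compare such a solution with an optimal one, whose channel sets may overlap arbitrarily. In [1], the groups come from a bin covering algorithm. Its threshold is defined by a transcendental equation, and very reliable channels need a separate phase and an exchange argument. Overlaps are handled, for equal failure probabilities, by stochastic domination between continuous-time processes. A limit argument then replaces general channels by bundles of identical ones.

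We keep the two-step plan and replace all of this machinery with two lemmas that meet at the same expression. Set aside the $k-1$ most reliable channels, and let $F$ be the probability that all the others fail.

- Dealing all the channels, in sorted order, into $k$ groups gives reliability *at least* $(1-F^{1/k})^k$.
- With unit capacities, an assignment of congestion $\Lambda$ whose messages have total size at least $(2k-1)\Lambda$ has reliability *at most* $(1-F^{1/k})^k$.

Together with greedy scheduling, these give ratio 3 for identical capacities (Theorem 4.2). Ratio 2 for the associated partition problem follows at once.

We know of no later proof of the theorem of [1], but known inequalities shorten one part of it. Finner's inequality [2] implies the following: if events $B_j$ are determined by independent variables, and each variable affects at most $\Lambda$ of them, then $\Pr[\bigcap_j B_j]\le\prod_j\Pr[B_j]^{1/\Lambda}$. The case of equal probabilities also follows from Shearer's lemma; see [3, Theorem 1.2]. Finner's inequality can replace the continuous-time argument of [1], although this leaves the bin covering algorithm and its analysis in place. Combined with concavity, it also implies our Lemma 4.3, so we do not claim that lemma as a new inequality. We prove it directly, without Hölder's inequality or entropy, by a probabilistic form of the familiar branching argument for hitting sets (see, e.g., [4]). Yu and Gibbons [5] study the closely related question of which replica placements have the best and the worst availability.

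Dealing a sorted list is a folklore device in scheduling and fair division, and the greedy scheduling bound is due to Graham [6]. Our contribution is the direct comparison between the round robin partition and an arbitrary assignment.

Section 2 defines the problems, and Section 3 analyzes the round robin partition. Section 4 completes the proof of the main theorem. Section 5, which that proof does not use, treats related capacities. Section 6 lists some remaining questions.

## 2 Notation and Definitions

Let $K=\{1,\ldots,n\}$ be the set of channels. Channel $i$ has a positive integer capacity $c_i$ and a rational failure probability $f_i\in(0,1)$. Failures are independent, and a channel that does not fail is *active*. We are also given a rational $\epsilon$ with $\prod_{i\in K}f_i\le\epsilon<1$. In the *identical capacities* case we scale so that every $c_i=1$. In the *related capacities* case the $c_i$ are arbitrary.

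The *reliability* $\Pr[A]$ of a set $A\subseteq K$ is the probability that it contains an active channel. For the analysis only, define weights and a function $g$ by
$$w_i=\ln(1/f_i),\qquad w(A)=\sum_{i\in A}w_i,\qquad g(x)=1-e^{-x}.$$
Then $\Pr[A]=g(w(A))$. The function $g$ is increasing, and $\ln g$ is concave on $(0,\infty)$ because its derivative $1/(e^x-1)$ decreases. Hence, for reals $x_l\ge0$ and $y_l>0$ with $\sum_l y_l=k$,
$$\prod_l g(x_l)^{y_l}\le g\Big(\frac1k\sum_l y_lx_l\Big)^k. \tag{1}$$
(If some $x_l=0$, the left side vanishes.) The same concavity is used in [1, Proposition 4.4].

**Definition 2.1 (Minimum Fault-Tolerant Congestion).**

INSTANCE: $K$ and $\epsilon$ as above, and a non-empty set $M$ of messages with positive integer sizes $s_j$. We write $S_{\rm tot}=\sum_j s_j$.

FEASIBLE SOLUTION: An assignment $\phi$ of a non-empty set $\phi(j)\subseteq K$ to each message, with $\Pr[\phi]\ge1-\epsilon$. Here $\Pr[\phi]$ is the probability that every $\phi(j)$ contains an active channel.

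OBJECTIVE: Minimize $\mathsf{Cong}(\phi)=\max_{i\in K}\sum_{j:\,i\in\phi(j)}s_j/c_i$. The optimum is denoted by $\mathsf{Cong}^\star$.

**Definition 2.2 (Maximum Fault-Tolerant Partition).**

INSTANCE: $K$ and $\epsilon$ as above.

FEASIBLE SOLUTION: A collection $\mathcal K$ of disjoint non-empty groups of channels, not necessarily covering $K$, with $\Pr[\mathcal K]=\prod_{G\in\mathcal K}\Pr[G]\ge1-\epsilon$.

OBJECTIVE: Maximize $\sum_{G\in\mathcal K}C(G)$, where $C(G)=\min_{i\in G}c_i$. For identical capacities, this is the number of groups.

## 3 Partition by Round Robin

Let $I\subseteq K$ and $1\le k\le|I|$. Number the channels of $I$ as $1,\ldots,|I|$ from most to least reliable, so that $w_1\ge w_2\ge\cdots$. The partition $\mathsf{RR}(I,k)$ consists of the groups
$$K_l=\{l,\ l+k,\ l+2k,\ldots\}\cap\{1,\ldots,|I|\},\qquad l=1,\ldots,k.$$
For example, seven channels and $k=3$ give $\{1,4,7\}$, $\{2,5\}$ and $\{3,6\}$.

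**Lemma 3.1.** *Let $H$ consist of the first $k-1$ channels of $I$ in this order. Then*
$$\Pr[\mathsf{RR}(I,k)]\ge g\big(w(I\setminus H)/k\big)^k.$$

*Proof.* The $t$-th channel of $K_k$ is channel $tk$. It weighs at least as much as each of the channels $tk,\ldots,tk+k-1$ that exists. Summing over $t$ gives $k\,w(K_k)\ge w(I\setminus H)$. Channel $tk$ also weighs no more than the $t$-th channel of any $K_l$, so $w(K_l)\ge w(K_k)$. Thus all $k$ groups have weight at least $w(I\setminus H)/k$. □

## 4 Assignments for Identical Capacities

The algorithm RR-LS (Round Robin with List Scheduling) has two steps.

1. Find the largest $\lambda\in\{1,\ldots,n\}$ with $\Pr[\mathsf{RR}(K,\lambda)]\ge1-\epsilon$.
2. Take the messages in any order. Assign each one to all the channels of a currently least loaded group of $\mathsf{RR}(K,\lambda)$.

The next lemma says that round robin finds many groups whenever low congestion is possible. We prove it in Section 4.1.1.

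**Lemma 4.1.** *Let the capacities be identical, and let $\phi$ be a feasible assignment of congestion $\Lambda$. If $k$ is a positive integer with $S_{\rm tot}\ge(2k-1)\Lambda$, then $k\le n$ and $\Pr[\mathsf{RR}(K,k)]\ge1-\epsilon$.*

**Theorem 4.2.** *RR-LS is a polynomial-time 3-approximation algorithm for Minimum Fault-Tolerant Congestion with identical capacities, arbitrary failure probabilities and arbitrary message sizes.*

*Proof.* **Feasibility:** The number $\lambda$ exists because $\Pr[\mathsf{RR}(K,1)]=1-\prod_if_i\ge1-\epsilon$. All messages arrive whenever every group has an active channel, so the output is feasible.

**Performance:** Let $\Lambda=\mathsf{Cong}^\star$. We have
$$S_{\rm tot}<(2\lambda+1)\Lambda, \tag{2}$$
since otherwise Lemma 4.1 with $k=\lambda+1$ contradicts the choice of $\lambda$.

Consider a group with the largest final load, and let $s$ be the size of its last message. Every message occupies some channel in an optimal assignment, so $s\le\Lambda$. Just before receiving this message the group was least loaded, so its load was at most $(S_{\rm tot}-s)/\lambda$. The congestion is therefore at most
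$$\frac{S_{\rm tot}}{\lambda}+\Big(1-\frac1\lambda\Big)s<\Big(2+\frac1\lambda\Big)\Lambda+\Big(1-\frac1\lambda\Big)\Lambda=3\Lambda.$$

**Complexity:** Step 1 sorts the channels and evaluates $\prod_l(1-\prod_{i\in K_l}f_i)$ for $n$ partitions. This takes $O(n^2)$ exact operations on rationals of polynomial length. Step 2 takes $O(n|M|)$ operations. □

**Corollary.** *Step 1 is a polynomial-time 2-approximation algorithm for Maximum Fault-Tolerant Partition with identical capacities.*

*Proof.* Given a feasible partition with $\nu$ groups, put one unit size message on each group. This instance has $S_{\rm tot}=\nu$ and $\mathsf{Cong}^\star=1$, and $\lambda$ does not depend on the messages. So (2) gives $\nu\le2\lambda$. □

### 4.1 An Upper Bound on the Reliability of an Assignment

We work with lists of subsets of $K$, in which repeated sets and empty sets are allowed. A list *survives* if each of its sets contains an active channel.

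**Lemma 4.3.** *Let $k$ and $\Lambda$ be positive integers. Suppose that a list has $k\Lambda$ sets, that no channel lies in more than $\Lambda$ of them, and that their weights sum to at most $\Lambda W$. Then the list survives with probability at most $g(W/k)^k$.*

*Proof.* We use induction on $k$. Let $A$ be a set of least weight in the list and let $a=w(A)$, so that $a\le W/k$. If $k=1$, the survival probability is at most $\Pr[A]=g(a)\le g(W)$.

Let $k>1$. For $i\in A$, let $E_i$ be the event that $i$ is the lowest numbered active channel of $A$. These events are disjoint, their probabilities sum to $g(a)$, and the list can survive only if one of them occurs. Fix $i\in A$ and form a new list in two steps.

(a) Remove exactly $\Lambda$ sets, including all those that contain $i$.

(b) From each remaining set, erase the channels of $A$ numbered below $i$.

The new list has $(k-1)\Lambda$ sets, and no channel lies in more than $\Lambda$ of them. Each removed set weighs at least $a$, so the new weights sum to at most $\Lambda(W-a)$.

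On $E_i$ the erased channels have all failed, so the old list survives only if the new one does. The new list contains none of the channels that determine $E_i$, so its survival is independent of $E_i$. By the induction hypothesis,
$$\Pr[\text{the old list survives}\mid E_i]\le g\Big(\frac{W-a}{k-1}\Big)^{k-1}.$$
Multiplying by $\Pr[E_i]$, summing over $i\in A$ and applying (1), we get
$$\Pr[\text{the old list survives}]\le g(a)\,g\Big(\frac{W-a}{k-1}\Big)^{k-1}\le g(W/k)^k.\qquad\square$$

#### 4.1.1 The Proof of Lemma 4.1

*Proof.* Since the capacities equal 1, $\Lambda$ is a positive integer. Every message uses a channel, so $S_{\rm tot}\le n\Lambda$, and hence $k\le 2k-1\le n$. Let $H$ consist of the $k-1$ most reliable channels, as in Lemma 3.1.

For each message $j$, write down $s_j$ copies of the set $\phi(j)$. This list has $S_{\rm tot}\ge(2k-1)\Lambda$ sets, and no channel lies in more than $\Lambda$ of them. At most $(k-1)\Lambda$ of the sets meet $H$, so we can select $k\Lambda$ that avoid $H$. Counting channel by channel, the weights of the selected sets sum to at most $\Lambda\,w(K\setminus H)$. The selected list survives whenever all messages arrive. Lemmas 4.3 and 3.1 now give
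$$1-\epsilon\le\Pr[\phi]\le g\big(w(K\setminus H)/k\big)^k\le\Pr[\mathsf{RR}(K,k)].\qquad\square$$

This completes the proof of the main theorem.

## 5 Partitions and Assignments for Related Capacities

Now number the channels so that $c_1\ge\cdots\ge c_n$, and let $d$ be the least index with $f_1\cdots f_d\le\epsilon$. As observed in [1], the single group $\{1,\ldots,d\}$ is feasible and has capacity $c_d$. Also, by the minimality of $d$,
$$\text{every set of reliability at least }1-\epsilon\text{ contains a channel }i\ge d. \tag{3}$$

### 5.1 A Constant Factor for Partitions

We follow [1, Section 4.2] in forming capacity classes and in sharing each optimal group fractionally among them. Lemma 3.1 takes the place of the sampling procedure and the exchange argument used there.

Let $h=\lceil\log_2n\rceil$ and $\gamma_j=c_d2^{-j}$. Define the classes
$$I_0=\{i:c_i\ge\gamma_0\},\qquad I_j=\{i:\gamma_j\le c_i<2\gamma_j\}\quad(1\le j\le h).$$
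A channel in no class has capacity below $c_d/n$. Let $\mathsf{RR}(I,0)$ be the empty collection, of reliability 1. The algorithm is as follows.

1. Choose integers $0\le k_j\le|I_j|$ to maximize $\sum_j\gamma_jk_j$, subject to $\prod_j\Pr[\mathsf{RR}(I_j,k_j)]\ge1-\epsilon$. Let $V$ be the maximum.
2. Return the better of $\bigcup_j\mathsf{RR}(I_j,k_j)$ and the single group $\{1,\ldots,d\}$.

**Theorem 5.1.** *This is a polynomial-time 8-approximation algorithm for Maximum Fault-Tolerant Partition with related capacities.*

*Proof.* **Feasibility:** Both candidates are feasible by construction, and the output has value at least $\max\{V,c_d\}$.

**Performance:** Let $G_1,\ldots,G_\nu$ be an optimal partition. Put
$$x_{jl}=\frac{w(G_l\cap I_j)}{w(G_l)},\qquad D_j=\sum_lx_{jl},\qquad k_j=\Big\lfloor\frac{D_j+1}2\Big\rfloor.$$
Then $2k_j-1\le D_j<2k_j+1$. Each channel of $I_j$ contributes at most 1 to $D_j$, so $k_j\le|I_j|$. We claim that
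$$\Pr[\mathsf{RR}(I_j,k_j)]\ge\prod_l\Pr[G_l]^{x_{jl}}. \tag{4}$$

This is clear if $k_j=0$. Otherwise let $H$ consist of the $k_j-1$ most reliable channels of $I_j$. At most $k_j-1$ groups meet $H$, and each $x_{jl}\le1$, so the other groups contribute at least $k_j$ to $D_j$. We can therefore choose $y_l\in[0,x_{jl}]$ with $\sum_ly_l=k_j$ and with $y_l=0$ whenever $G_l$ meets $H$. Then $\sum_ly_lw(G_l)\le w(I_j\setminus H)$. Applying (1) to the terms with $y_l>0$ gives
$$\prod_l\Pr[G_l]^{x_{jl}}\le\prod_lg(w(G_l))^{y_l}\le g\big(w(I_j\setminus H)/k_j\big)^{k_j},$$
and (4) follows from Lemma 3.1.

Multiply (4) over $j$. Since $\sum_jx_{jl}\le1$, these $k_j$ satisfy the constraint of step 1. Hence $\sum_j\gamma_jk_j\le V$.

By (3), $C(G_l)\le\min\{c_i,c_d\}$ for every $i\in G_l$. Average this inequality with coefficients $w_i/w(G_l)$ and sum over $l$. The channels in no class contribute at most $c_d$ in total. Using $D_j<2k_j+1$ and $\sum_{j\ge1}\gamma_j\le c_d$, we obtain
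$$\sum_lC(G_l)\le c_d+\gamma_0D_0+\sum_{j\ge1}2\gamma_jD_j\le4V+4c_d\le8\max\{V,c_d\}.$$

**Complexity:** Every partial objective value in step 1 is $\gamma_h$ times an integer between 0 and $n2^h\le2n^2$. Process the classes in order, and keep the largest attainable reliability for each value. This dynamic program solves step 1 exactly. Its entries are reliabilities of partitions, so they are rationals of polynomial length. □

### 5.2 A Logarithmic Factor for Unit Size Messages

For completeness, we include a condensed form of the argument of [1, Section 6]. Let $f_{\max}=\max_if_i$ and $r=\lceil\ln(n/\epsilon)/\ln(1/f_{\max})\rceil$.

**Theorem 5.2.** *Minimum Fault-Tolerant Congestion with related capacities and unit size messages has a polynomial-time $2r$-approximation algorithm.*

*Proof.* Return the better of two assignments. The first puts every message on $\{1,\ldots,d\}$. The second, available when $r\le n$, uses the blocks $\{(t-1)r+1,\ldots,tr\}$ for $1\le t\le\lfloor n/r\rfloor$. It places each message in turn on a block whose resulting load is least, where block $t$ has capacity $c_{tr}$. A block fails with probability at most $f_{\max}^r\le\epsilon/n$, so this assignment is feasible by the union bound.

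An optimal assignment puts at most $u_i=\lfloor c_i\,\mathsf{Cong}^\star\rfloor$ messages on channel $i$. By (3), and because the $u_i$ are non-increasing,
$$|M|\le\sum_{i\ge d}u_i\le r\,u_d+r\sum_{t=1}^{\lfloor n/r\rfloor}u_{tr}.$$
If $|M|\le2ru_d$, the first assignment has congestion at most $2r\,\mathsf{Cong}^\star$. Otherwise $|M|\le\sum_t2ru_{tr}$. Then, before each placement in the second assignment, some block $t$ holds fewer than $2ru_{tr}$ messages. So no placement creates a load above $2r\,\mathsf{Cong}^\star$. □

## 6 Open Problems

We have not determined the best ratio achievable in polynomial time for identical capacities. In particular, it would be interesting to know how much an algorithm can gain by using overlapping channel sets.

Fotakis and Spirakis also ask for a constant factor approximation of congestion with related capacities. Our argument does not settle this. Lemma 4.3 needs a common bound $\Lambda$ on the amount that one active channel delivers, and with related capacities that amount varies from channel to channel.
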